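\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hC}{\widehat{C}}

\title{Strategy-Proof Many-to-One Matching with Choice Correspondences: Back to Path Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study many-to-one markets with one contract per firm--worker pair, strict worker preferences, and no restriction on a firm's choice correspondence. We show that a stable mechanism that is strategy-proof for workers exists in every market formed by the firm and single-seat competitors with strict rankings if and only if the firm's stable choices admit a selection satisfying substitutability and the law of aggregate demand. Such a selection is path independent. This identifies the unique maximal domain that contains the single-seat firms, and deferred acceptance with fixed tie-breaking serves the whole domain. The theorem extends to any firm-by-firm notion of stability that is minimally non-wasteful. For random mechanisms we obtain a necessary condition on hiring probabilities. As an application, a firm constrained only by pairwise conflicts among workers can be accommodated, with or without lotteries, exactly when its conflict graph has no induced path or cycle on four vertices.
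\end{abstract}

\section{Introduction}

Most of matching theory assumes that firms' choices are path independent (PI), or equivalently that they satisfy substitutability (SUB) and irrelevance of rejected contracts (IRC). This excludes familiar behavior, such as keeping an incumbent when a new applicant appears, or hiring under a budget without ranking those who fit. Recent work shows that stable matchings can survive without PI. \citet{BHI} weaken IRC to a monotonicity condition. \citet{BBK} replace it by Individually Rational Persistence (IRP), under which a newcomer never displaces an incumbent.

A clearinghouse needs more than existence, because it must elicit workers' preferences. \citet{BBK} close by asking what happens to incentives under IRP. We ask the question for all choice behavior at once: which firms can join an ordinary market without destroying every stable and strategy-proof mechanism? We answer it for many-to-one markets with one contract per firm--worker pair and strict worker preferences.

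Without IRC, stability does not determine whom a firm hires from a given pool of applicants. Several subsets may be \emph{admissible}, meaning that the firm would keep them and the remaining applicants cannot block. A \emph{refinement} fixes one admissible subset of each pool in advance. If every firm has a refinement satisfying SUB and the law of aggregate demand (LAD), deferred acceptance with these refinements is stable and strategy-proof. This is the usual recipe of market design. A general mechanism has far more freedom, since its choice among admissible sets may depend on every report in the market.

Our main result is that this freedom does not enlarge the domain. Call a firm with one seat and a strict ranking a \emph{post}. For a firm with $n$ potential applicants, we construct one market with $7n+2$ posts and $3n+2$ further workers. From any stable and strategy-proof mechanism for that market we read off a refinement satisfying SUB and LAD, hence PI (Theorem~\ref{thm:main}). Firms with such a refinement therefore form the unique maximal domain containing the posts. The firm's own choices need not satisfy SUB, IRC or LAD. What incentives require is that it be willing to accept the decisions of a stand-in who satisfies all three.

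The proof uses one weak property of the firm's admissible sets: if a set of workers is ever admissible, then it is hired in full when nobody else applies. The theorem thus also covers notions of stability built from ties, feasibility constraints or fairness requirements, provided they are imposed firm by firm and have this property. The same argument gives a necessary condition for random mechanisms (Theorem~\ref{thm:random}).

We then return to firms satisfying SUB and IRP. Among themselves they admit a stable and strategy-proof mechanism, a serial dictatorship. Once posts are present, stable matchings still exist, but strategy-proofness survives only for special firms (Theorem~\ref{thm:irp}). A single budget is always harmless, while two budgets can rule out even random mechanisms. For pairwise conflicts we give a characterization by forbidden subgraphs.

\subsection{Literature Review}

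\citet{HM} show that deferred acceptance is strategy-proof under SUB and LAD, and that LAD cannot be dropped. \citet{HK} extend the positive result to groups, and \citet{AS} clarify the role of IRC. The closest work is \citet{HKW}. They characterize the firms compatible with stability and strategy-proofness against unit-demand competitors, allowing many contracts per pair but assuming IRC. Also under IRC, and with preferences monotone in contract terms, \citet{Sch} shows that equivalence to a profile satisfying SUB and LAD is necessary. Under IRC there is at most one stable and strategy-proof mechanism \citep{HiK}. Without it there may be many, and a necessity proof has to deal with all of them. When IRC holds, our theorem reduces to the one-contract case of \citet{HKW}.

\textbf{Beyond IRC.} \citet{BHI} give a necessary condition for one mechanism, the cumulative offer process, to be stable and strategy-proof under SUB and a weak monotonicity condition. We restrict neither the mechanism nor the firm. \citet{CKK} and \citet{BIK} give sufficient conditions for stability with multi-valued choice. The latter ask that every tie-breaking by weights be path independent, whereas our condition concerns the existence of one suitable selection. \citet{EK} characterize deferred acceptance with axioms such as population monotonicity, which we do not assume.

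\textbf{Ties and constraints.} Fixed tie-breaking \citep{APR} and the encoding of constraints by well-behaved choice functions \citep{KTY} are standard ways to obtain strategy-proofness. Theorem~\ref{thm:main} is a converse for minimally non-wasteful requirements imposed firm by firm. Report-dependent tie-breaking can help with other goals, such as constrained efficiency \citep{EW}. \citet{DKT}, \citet{KK} and \citet{EY} study incentives under general constraints with priorities. Our use of posts as components that pass on information recalls the circuits of \citet{MS}.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:main} gives the characterization. Section~\ref{sec:random} treats lotteries and Section~\ref{sec:irp} treats IRP. Proofs not given in the text are in the Appendix.

\section{Model}\label{sec:model}

There are finite sets of workers $W$ and firms $F$. Firm $f$ has one possible contract with each worker in $N_f\subseteq W$, and we identify these contracts with the workers. As in \citet{BBK}, a \emph{choice correspondence} is a map $C_f:2^{N_f}\to2^{N_f}$ with $C_f(S)\subseteq S$. A set $S$ is \emph{individually rational} (IR) if $C_f(S)=S$. A \emph{post} has a strict ranking of $N_f$ and chooses the highest-ranked member of any non-empty set. We write $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$.

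A worker's preference is an ordered list of acceptable firms, and any list of firms with which she has a contract is allowed. A \emph{matching} $\nu$ assigns each worker to at most one firm on her list. Let $\nu_f$ be the set assigned to $f$. The \emph{pool} $O_f(\nu)$ consists of $\nu_f$ and the workers who prefer $f$ to their assignment. We call the latter \emph{rejected}.

\begin{definition}[Stability]\label{def:stable}
A set $K\subseteq O\subseteq N_f$ is \emph{admissible at $O$} if $K$ is IR and no non-empty $Z\subseteq O\setminus K$ satisfies $Z\subseteq C_f(K\cup Z)$. Let $\cA_f(O)$ be the family of admissible sets. A matching $\nu$ is \emph{stable} if
\begin{equation}\label{eq:stable}
\nu_f\in\cA_f\big(O_f(\nu)\big)\qquad\text{for every firm } f.
\end{equation}
\end{definition}

This is the stability notion of \citet{CY} for unit-demand workers. Under SUB it suffices to check singletons $Z$, which gives the MO-stability of \citet{BBK}.

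Condition \eqref{eq:stable} makes sense however the admissible sets are specified. A \emph{standard} on a set $N$ is any map $\cA$ assigning to each $O\subseteq N$ a family of subsets of $O$, with $\cA(\emptyset)=\{\emptyset\}$. From now on a firm may be described by a standard, with stability defined by \eqref{eq:stable}. A set is \emph{feasible} if it is admissible at some pool. We write
\[
r(O)=\max\{|I| : I\subseteq O,\ I \text{ feasible}\}.
\]

A \emph{market} consists of the workers and the firms with their standards. A \emph{mechanism} for the market maps each profile of lists to a matching. It is \emph{stable} if that matching is always stable for the reported lists. It is \emph{strategy-proof} if no worker can ever obtain a better assignment by reporting a false list. Firms are not strategic. Mechanisms are deterministic unless we call them random.

\section{The characterization}\label{sec:main}

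Our only assumption on standards is the following.

\begin{axiom}[Minimal non-wastefulness, MNW]
If $K$ is feasible, then $\cA(K)=\{K\}$.
\end{axiom}

MNW says nothing about whom to reject, or how many, when the pool is not feasible. For choice correspondences it is no restriction at all.

\begin{observation}\label{obs:mnw}
The standard of any choice correspondence satisfies MNW, and its feasible sets are the IR sets.
\end{observation}

\begin{proof}
Admissible sets are IR. If $K$ is IR, then $K\in\cA(K)$, and each proper subset $K'$ of $K$ is blocked by $Z=K\setminus K'$.
\end{proof}

The next two axioms are the classical ones. We apply them to a selection from the standard.

\begin{axiom}[Substitutability, SUB]
If $S\subseteq T$, then $C(T)\cap S\subseteq C(S)$.
\end{axiom}

\begin{axiom}[Law of aggregate demand, LAD]
If $S\subseteq T$, then $|C(S)|\le|C(T)|$.
\end{axiom}

\begin{definition}[Refinement]
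A \emph{refinement} of $\cA$ is a map $\hC$ with $\hC(O)\in\cA(O)$ for every $O\subseteq N$. It is \emph{monotone} if it satisfies SUB and LAD.
\end{definition}

SUB and LAD imply IRC: if $\hC(T)\subseteq S\subseteq T$, then SUB gives $\hC(T)\subseteq\hC(S)$ and LAD forces equality. A monotone refinement is therefore path independent \citep{AM}. Every post is its own monotone refinement.

\begin{observation}\label{obs:size}
Under MNW, a refinement satisfies LAD if and only if $|\hC(O)|=r(O)$ for every $O$.
\end{observation}

\begin{proof}
We have $|\hC(O)|\le r(O)$ because $\hC(O)$ is feasible. If $I\subseteq O$ is feasible, MNW gives $\hC(I)=I$, so LAD gives $|\hC(O)|\ge|I|$. The converse holds because $r$ is non-decreasing.
\end{proof}

\begin{example}[A monotone refinement without SUB, IRC or LAD]
Let $N=\{1,2,3\}$. Let $C(S)=S$ if $|S|\le1$, $C(S)=\emptyset$ if $|S|=2$, and $C(N)=\{1\}$. All three properties fail. The admissible sets at a non-empty pool are its singletons, so hiring the applicant with the lowest index is a monotone refinement.
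\end{example}

\subsection{The test market}\label{sec:test}

Fix a firm $f$ with standard $\cA$ on $N$, where $|N|=n\ge1$. Call the members of $N$ \emph{applicants}. The \emph{test market} adds workers $a_y,b_y,e_y$ for each $y\in N$, and two workers $c$ and $d$. It also adds posts $h_y,g_y,p_y$ for each $y\in N$, and a \emph{queue} of posts $Q=(q_1,\dots,q_{4n+2})$. The rankings are below. Workers not shown have no contract with the post. Orders within a group are arbitrary, but all queue posts use the same ranking.

\begin{center}
\begin{tabular}{ll}
\toprule
Post & Ranking\\
\midrule
$h_y$ & $c\succ a_y\succ y$\\
$g_y$ & $d\succ b_y\succ y$\\
$p_y$ & applicants $\succ a_y\succ e_y$\\
$q_j$ & applicants $\succ c\succ$ all $a_x$ and $e_x$ $\succ d\succ$ all $b_x$\\
\bottomrule
\end{tabular}
\end{center}

For $A,B\subseteq N$, let $P(A,B)$ be the following profile.

\begin{center}
\begin{tabular}{ll}
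\toprule
Worker & List\\
\midrule
$y\in N$ & $(h_y,g_y,f,Q)$\\
$a_y$ & $(h_y,p_y,Q)$ if $y\in A$, and $(p_y,Q)$ otherwise\\
$b_y$ & $(g_y,Q)$ if $y\in B$, and $Q$ otherwise\\
$e_y$ & $(p_y,Q)$\\
$c,\ d$ & $Q$\\
\bottomrule
\end{tabular}
\end{center}

Applicant $y$ reaches $f$ only if she is displaced from both $h_y$ and $g_y$. The pool of $f$ in any stable matching at $P(A,B)$ is therefore $A\cap B$. Rejected applicants join the queue, so the positions of $c$ and $d$ record how many were rejected.

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let $f$ have an arbitrary choice correspondence or, more generally, a standard satisfying MNW. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every market whose firms are $f$ and some posts has a stable and strategy-proof mechanism.
\item The test market of $f$ has a stable and strategy-proof mechanism.
\item The standard of $f$ has a monotone refinement.
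\end{enumerate}
Moreover, if every firm in a market has a monotone refinement, then worker-proposing deferred acceptance with these refinements is stable, and no group of workers can misreport so that all its members strictly gain.
\end{theorem}

We call a firm satisfying (i)--(iii) \emph{compatible}.

\begin{corollary}
Let $\mathcal D$ be a class of standards that satisfy MNW, and suppose it contains all posts. Every market with firms from $\mathcal D$ has a stable and strategy-proof mechanism if and only if every member of $\mathcal D$ has a monotone refinement.
\end{corollary}

The new part is that (ii) implies (iii), and we sketch it here. Given the mechanism, let $\hC(O)$ be the set hired by $f$ at $P(O,N)$. The usual approach would locate a violation of SUB or LAD and then rearrange preferences to exploit it. That fails here. After the rearrangement the mechanism may pick different admissible sets, and the violation may disappear. Strategy-proofness constrains only the assignment of the worker whose report changed.

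We first find a quantity that the mechanism cannot change in this way. At the relevant profiles, it must hire exactly $r(O)$ workers from a pool $O$ (Lemma~\ref{lem:size}). Otherwise some arrival $x$ raises the number of rejections by at least two. Worker $d$ can detect this and displace $b_x$, who then regrets having sent $x$ to the firm. The underlying rejection cycle is that of \citet{HM}, but this version does not depend on who is rejected.

Now suppose that the arrival of $y$ causes a previously rejected applicant $t$ to be hired. Let $t$ list $p_y$ in place of the queue. This cannot change whether $t$ is hired. It may reshuffle the other hires, but it cannot change their number. Hence the queue position of $c$ reveals whether $t$ is hired, and $c$ can submit a list that displaces $a_y$ from $h_y$ in just that case. Worker $a_y$, if she truly prefers $p_y$, then gains by pretending to want $h_y$. She sends $y$ to the firm, gets $t$ hired, is displaced by $c$, and finds $p_y$ available.

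The next example applies the theorem to a standard that is specified directly.

\begin{example}[Fairness under a constraint]
Let a school have a strict priority order and a non-empty family $\cF$ of permitted sets, closed under taking subsets, as in \citet{KK}. Let $K$ be admissible at $O$ if $K\in\cF$, $K$ is a top segment of $O$ in priority order, and $K=O$ whenever $O\in\cF$. MNW holds. The school is compatible if and only if the top $r(O)$ members of every pool $O$ form a permitted set. Necessity is Observation~\ref{obs:size}. For sufficiency, that set is then the longest permitted top segment of $O$, and choosing this segment satisfies SUB.
\end{example}

\section{Random mechanisms}\label{sec:random}

A \emph{random mechanism} returns a lottery over matchings. It is \emph{ex post stable} if every matching in the support is stable. It is \emph{strategy-proof} if, for every $j$, reporting truthfully maximizes a worker's probability of obtaining one of her first $j$ firms, whatever the others report. This is the usual requirement of stochastic dominance. For deterministic mechanisms it is the earlier definition.

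\begin{theorem}\label{thm:random}
Let the standard $\cA$ of $f$ satisfy MNW. Suppose the test market has an ex post stable and strategy-proof random mechanism. Then there is, for each $O\subseteq N$, a lottery over members of $\cA(O)$ of size $r(O)$, whose hiring probabilities $\lambda_t(O)$ satisfy
\[
\lambda_t(O)\le\lambda_t(O')\qquad\text{whenever } t\in O'\subseteq O.
\]
If the mechanism is deterministic, these lotteries can be taken to be degenerate.
\end{theorem}

We do not claim a converse for random mechanisms. The condition is nevertheless enough to settle the case of pairwise conflicts below.

\section{Firms with persistent choices}\label{sec:irp}

The following axiom is due to \citet{BBK}.

\begin{axiom}[Individually Rational Persistence, IRP]
If $S$ is IR, $x\notin S$ and $x\in C(S+x)$, then $S\subseteq C(S+x)$.
\end{axiom}

For the purpose of stability, a firm satisfying SUB and IRP is a constraint without priorities.

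\begin{observation}\label{obs:irp}
Under SUB and IRP, the family $\cF$ of IR sets is closed under taking subsets, and $\cA(O)$ consists of the inclusion-maximal IR subsets of $O$. Every non-empty family closed under taking subsets arises in this way.
\end{observation}

\begin{proof}
Closure follows from SUB. If $x\in O\setminus K$ and $K+x$ is IR, then $\{x\}$ blocks $K$. If $Z$ blocks an IR set $K$ and $x\in Z$, then SUB gives $x\in C(K+x)$, so $K+x$ is IR by IRP. For the last claim, put $C(S)=S$ if $S\in\cF$ and $C(S)=\emptyset$ otherwise.
\end{proof}

In Algorithm~2 of \citet{BBK}, unmatched workers propose one at a time, in an unspecified order, and acceptances are permanent. Their question about its incentives has a short answer.

\begin{proposition}\label{prop:irp}
Suppose every firm is a post or satisfies SUB and IRP. Then a stable matching exists at every profile. If all firms satisfy SUB and IRP, permanent acceptance is stable and strategy-proof when workers are taken in a fixed order and each finishes proposing before the next begins. Other orders of proposals can be manipulable.
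\end{proposition}

Any impossibility in a market with both kinds of firm is therefore due to incentives.

\subsection{Result (persistent choices)}

\begin{theorem}\label{thm:irp}
Let $f$ satisfy SUB and IRP, with family of IR sets $\cF$.
\begin{enumerate}[label=(\roman*)]
\item The firm is compatible if and only if some map satisfying SUB selects from every pool an IR subset of maximum cardinality. This holds if $\cF$ is a matroid, or if $\cF=\{S:\sum_{x\in S}s_x\le\kappa\}$ for non-negative costs $s_x$ and a budget $\kappa\ge0$.
\item Suppose $\cF$ consists of the independent sets of a graph on $N$. If the graph has no induced path or cycle on four vertices, the firm is compatible. Otherwise its test market has no ex post stable and strategy-proof mechanism, even a random one.
\end{enumerate}
\end{theorem}

The selection in (i) is a zero--one population monotonic allocation scheme, in the sense of \citet{Spr}, for the cost function $r$. The combinatorial part of (ii) parallels the result of \citet{HMN} on such schemes for coloring games. The matroid case is known \citep{Fle}. What Theorems~\ref{thm:main} and~\ref{thm:random} add is that no other kind of mechanism can do better.

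\begin{example}[Two budgets]
Four applicants have costs $(1,2,1,0)$ on one account and $(0,1,2,1)$ on another. Each account has a budget of $2$. The affordable sets are the independent sets of the path $1-2-3-4$. Either budget alone gives a compatible firm. With both, the test market always has a stable matching, but no strategy-proof mechanism always finds one.
\end{example}

\section{Conclusion}

Stable matchings exist well outside the domain of path independence. With one contract per pair, stable and strategy-proof mechanisms do not follow them there, except through tie-breaking. A firm can be placed alongside arbitrary single-seat competitors exactly when its admissible choices contain a rule satisfying SUB and LAD. A designer who wants this guarantee can therefore examine each firm separately, and need not look beyond deferred acceptance.

Three questions remain open. The first is the characterization with several contracts per pair. Its form must be different, since \citet{HKW} show that SUB is then unnecessary even under IRC. The second is whether lotteries ever accommodate a firm that has no monotone refinement. The third is to classify domains that do not contain all posts. By Proposition~\ref{prop:irp} and Theorem~\ref{thm:irp}, SUB and IRP define one such domain that supports strategy-proofness and is not contained in ours.

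\appendix
\section*{Appendix}

\section{The characterization}

\subsection{Proof of Theorem \ref{thm:random}}

Fix an ex post stable and strategy-proof random mechanism for the test market. Statements about the outcome at a profile refer to every matching in the support, unless an event is specified. We use strategy-proofness mostly in the following standard form.

\begin{observation}\label{obs:prefix}
If a worker changes her list but keeps its first $j$ entries, her probability of obtaining each of those $j$ firms is unchanged.
\end{observation}

\begin{proof}
For each $i\le j$, apply strategy-proofness in both directions to the probability of obtaining one of the first $i$ firms. Then take differences.
\end{proof}

A worker is \emph{in the queue} if she holds some $q_j$. She \emph{outranks} another worker if the queue posts rank her higher. In every profile below, the queue posts on any list form an initial segment of $Q$, in the order of $Q$.

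\begin{lemma}\label{lem:queue}
At such a profile, every stable matching has these properties.
\begin{enumerate}[label=(\alph*)]
\item A worker in the queue holds $q_{j+1}$, where $j$ is the number of workers in the queue who outrank her.
\item A worker whose list contains all of $Q$ is matched.
\item If $c$ reports $(q_1,\dots,q_u,h_y)$ and is not in the queue, then she holds $h_y$, and at least $u$ workers in the queue outrank her. The same is true of $d$, with $g_y$ in place of $h_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The holder of $q_k$ prefers each earlier queue post, so each is held by a worker who outranks her. The occupied queue posts thus form an initial segment, filled in order of rank. This gives (a). There are as many queue posts as workers, so an unmatched worker listing all of $Q$ would block with a vacant one. This gives (b). In (c), each of $q_1,\dots,q_u$ must be held by someone who outranks the worker, and the last post on her list ranks her first.
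\end{proof}

We need two modifications of the profiles $P(A,B)$, for a given $y\in N$.
\begin{enumerate}[label=(M\arabic*),leftmargin=4em]
\item One applicant $t$ reports $(h_t,g_t,f,p_y)$.
\item Worker $c$ reports $(q_1,\dots,q_u,h_y)$, for some $1\le u\le n$.
\end{enumerate}

\begin{lemma}\label{lem:size}
Consider $P(A,B)$, possibly modified by (M1), and possibly modified by (M2) provided that $y\in A$. The pool of $f$ is $A\cap B$, and $f$ hires exactly $r(A\cap B)$ workers.
\end{lemma}

\begin{proof}
Fix $A$ and the modifications, and write $P_B$ for the resulting profile.

\emph{The pool.} If $x\notin A$, nobody but $x$ lists $h_x$, so $x$ holds it. If $x\in A$, then $a_x$ lists $h_x$ first, so $a_x$ or $c$ holds it. If $x\in A\setminus B$, nobody but $x$ lists $g_x$, so $x$ holds it. If $x\in B$, then $b_x$ holds $g_x$. Hence the pool is $A\cap B$.

\emph{Counting the queue.} Let $H$ be the set of the $3n+1$ workers who outrank $d$. These are the applicants, $c$, and all $a_x$ and $e_x$. All of them are matched. This follows from Lemma~\ref{lem:queue}(b) and (c), except for $t$ under (M1), who is ranked highest among the workers listing $p_y$.

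Every $h_x$ is held by a member of $H$. So is every $p_x$, since $e_x$ lists it first. Post $g_x$ is held by a member of $H$ exactly when $x\in A\setminus B$. If $f$ hires $k$ workers, the number of members of $H$ in the queue is therefore
\begin{equation}\label{eq:count}
n+1-|A\setminus B|-k .
\end{equation}

\emph{Induction.} We argue by induction on $|A\cap B|$. Put $\rho=r(A\cap B)$. The hired set is feasible, so $k\le\rho$. If $A\cap B$ is feasible, as it is when empty, then MNW gives $k=\rho$.

Otherwise choose a feasible $I\subseteq A\cap B$ of size $\rho$ and some $x\in(A\cap B)\setminus I$. Put $B'=B-x$. Then $r(A\cap B')=\rho$, so by induction $f$ hires $\rho$ workers at $P_{B'}$. Let $m=n+1-|A\setminus B'|-\rho$. By \eqref{eq:count} and Lemma~\ref{lem:queue}, $d$ holds $q_{m+1}$ at $P_{B'}$. At $P_B$ she holds $q_{m+2+\rho-k}$.

Suppose that $k<\rho$ with probability $\varepsilon>0$ at $P_B$. In both profiles, change the list of $d$ to
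\[
(q_1,\dots,q_{m+2},g_x).
\]
Let $\beta$ be the number of $z\in N\setminus B$ such that $b_z$ outranks $b_x$. In both new profiles, each $b_z$ with $z\notin B$ is in the queue, and each $b_z$ with $z\in B'$ holds $g_z$.

In the profile obtained from $P_{B'}$, Observation~\ref{obs:prefix} shows that $d$ still holds $q_{m+1}$ with probability one. By Lemma~\ref{lem:queue}(a), exactly $m$ members of $H$ are in the queue. So $b_x$ holds $q_{m+2+\beta}$ with probability one.

In the profile obtained from $P_B$, Observation~\ref{obs:prefix} shows that $d$ is not in the queue with probability $\varepsilon$. In that event, by Lemma~\ref{lem:queue}(c), she holds $g_x$ and at least $m+2$ members of $H$ are in the queue. So $b_x$ holds $q_j$ for some $j\ge m+3+\beta$.

The two new profiles differ only in the list of $b_x$. If her true list is $(g_x,Q)$, reporting it gives her $q_{m+2+\beta}$ or better with probability at most $1-\varepsilon$. Reporting $Q$ gives her that post with probability one. This contradicts strategy-proofness.
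\end{proof}

\begin{lemma}\label{lem:subsets}
Every subset of a feasible set is feasible. Consequently $r(O)\le r(O-y)+1$ for $y\in O$.
\end{lemma}

\begin{proof}
Suppose $I$ is feasible and $I-y$ is not, where $y\in I$. At $P(I-y,N)$ the pool is $I-y$, so some applicant is rejected and is in the queue. Thus $c$ never holds $q_1$.

Let $c$ report $(q_1,h_y)$ instead. By Observation~\ref{obs:prefix} she still never holds $q_1$. By Lemma~\ref{lem:queue}(c), she holds $h_y$ and some applicant is in the queue. Since $c$ holds $h_y$ and $b_y$ holds $g_y$, the pool is now $I$. By MNW all of $I$ is hired, and every applicant $x\notin I$ holds $h_x$. So no applicant is in the queue, a contradiction.

For the second claim, delete $y$ from a largest feasible subset of $O$.
\end{proof}

Let $\lambda_t(O)$ be the probability that $f$ hires $t$ at $P(O,N)$.

\begin{lemma}\label{lem:sub}
If $t,y\in O$ are distinct, then $\lambda_t(O)\le\lambda_t(O-y)$.
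\end{lemma}

\begin{proof}
Put
\[
u=|O|-r(O),\qquad u'=|O|-1-r(O-y).
\]
Lemma~\ref{lem:subsets} gives $u'\le u$. If $u'=0$, then $\lambda_t(O-y)=1$ by Lemma~\ref{lem:size}, and we are done. So assume $1\le u'\le u$.

\emph{Step 1: $t$ leaves the queue.} Apply (M1) to $P(O,N)$ and to $P(O-y,N)$. By Observation~\ref{obs:prefix}, $t$ is still hired with probabilities $\lambda_t(O)$ and $\lambda_t(O-y)$ respectively. By Lemma~\ref{lem:size}, the numbers of rejected applicants are $u$ and $u'$ respectively.

The applicants in the queue are exactly the rejected applicants other than $t$, and only applicants outrank $c$. In the first profile, $c$ therefore holds $q_{u+1}$ if $t$ is hired and $q_u$ otherwise. In the second, she holds $q_{u'+1}$ if $t$ is hired and $q_{u'}$ otherwise.

\emph{Step 2: $c$ shortens her list.} Apply (M2), with this value of $u$, to both profiles. Call the results $R$ and $R'$. By Step~1, Observation~\ref{obs:prefix} and $u'\le u$,
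\[
\Pr\nolimits_R[\,c\text{ is not in the queue}\,]=\lambda_t(O),\qquad
\Pr\nolimits_{R'}[\,c\text{ holds }q_{u'}\,]=1-\lambda_t(O-y).
\]

\emph{Step 3: the outcome at $R$.} Suppose $c$ is not in the queue. By Lemma~\ref{lem:queue}(c), she holds $h_y$ and at least $u$ applicants are in the queue. Since $y\in O$, Lemma~\ref{lem:size} applies to $R$, so exactly $u$ applicants are rejected. All of them are thus in the queue. Applicant $t$ is in the pool and lists no queue post, so she is hired. Then no applicant holds $p_y$. Worker $a_y$, who has lost $h_y$, must hold it. Hence
\[
\Pr\nolimits_R[\,a_y\text{ holds }p_y\,]\ge\lambda_t(O).
\]

\emph{Step 4: the outcome at $R'$.} Suppose $c$ holds $q_{u'}$. Then exactly $u'-1$ applicants are in the queue. Worker $c$ does not hold $h_y$ and $a_y$ does not list it, so $y$ holds it and the pool is $O-y$. The hired set is feasible, so at least $u'$ applicants are rejected. Every rejected applicant other than $t$ is in the queue. Therefore $t$ is rejected, and she holds $p_y$. Hence
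\[
\Pr\nolimits_{R'}[\,a_y\text{ holds }p_y\,]\le\lambda_t(O-y).
\]

The profiles $R$ and $R'$ differ only in the list of $a_y$, and at $R'$ her first choice is $p_y$. By strategy-proofness she obtains it at least as often at $R'$ as at $R$. Steps 3 and 4 now give the claim.
\end{proof}

To finish, take for each $O$ the distribution of the set hired by $f$ at $P(O,N)$. By ex post stability and Lemma~\ref{lem:size}, it is supported on members of $\cA(O)$ of size $r(O)$. Applying Lemma~\ref{lem:sub} to the elements of $O\setminus O'$ one at a time gives $\lambda_t(O)\le\lambda_t(O')$. If the mechanism is deterministic, each distribution is degenerate. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Observation~\ref{obs:mnw} it suffices to treat standards satisfying MNW. Clearly (i) implies (ii).

Assume (ii). Theorem~\ref{thm:random} gives sets $\hC(O)\in\cA(O)$ of size $r(O)$, such that $t\in\hC(O)$ and $t\in O'\subseteq O$ imply $t\in\hC(O')$. This is SUB, and LAD follows from Observation~\ref{obs:size}. So (iii) holds.

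Now suppose that every firm $f$ in some market has a monotone refinement $\hC_f$. Run worker-proposing deferred acceptance with these maps. When all firms' choices satisfy SUB and LAD, this mechanism is strategy-proof \citep{HM}, and no group of workers can misreport so that all its members strictly gain \citep{HK}. The IRC condition implicit in those results holds, as noted in Section~\ref{sec:main}.

Let $\nu$ be the outcome. Workers propose in the order of their lists, so the set of workers who ever proposed to $f$ is $O_f(\nu)$. By path independence,
\[
\nu_f=\hC_f\big(O_f(\nu)\big)\in\cA_f\big(O_f(\nu)\big).
\]
Hence $\nu$ is stable. This proves the last statement of the theorem. Since posts have monotone refinements, it also shows that (iii) implies (i). \qed

\section{Firms with persistent choices}

\subsection{Proof of Proposition \ref{prop:irp}}

Let unmatched workers propose down their lists, one proposal at a time. A firm satisfying SUB and IRP accepts a proposer permanently if its holding remains IR, and otherwise rejects her. Every other firm is a post, and holds its best proposer so far. The process ends because no proposal is repeated.

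At the end, each firm's pool is its set of proposers. A post holds the best of them. The holding of any other firm has only grown, and IR sets are closed under taking subsets, so no rejected proposer can be added to it. It is admissible by Observation~\ref{obs:irp}. The matching is stable.

Suppose all firms satisfy SUB and IRP, and each worker finishes before the next begins. The set of firms that would accept a worker is then determined by her predecessors' reports. She obtains the first of these firms on her list, so truth-telling is optimal.

For the last claim, take two firms $f,f'$ whose IR sets are the sets of size at most one. Let workers $1,2,3$ have lists $(f)$, $(f,f')$ and $(f')$, and let them make one proposal each in turn. Worker $2$ ends unmatched. She obtains $f'$ by reporting $(f')$. \qed

\subsection{Proof of Theorem \ref{thm:irp}}

(i) An IR subset of maximum cardinality is inclusion-maximal, hence admissible by Observation~\ref{obs:irp}. The equivalence follows from Theorem~\ref{thm:main} and Observation~\ref{obs:size}.

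For a matroid, fix an order on $N$ and select $x\in O$ when she is not spanned by the earlier members of $O$. The result is a basis of $O$. Shrinking $O$ shrinks the span of the earlier members, so SUB holds.

For a budget, order the workers by increasing cost, with ties broken in a fixed way. Select $x\in O$ when $x$ and all earlier members of $O$ are jointly affordable. The $k$ cheapest members of $O$ are affordable whenever any $k$ members are, so the selection has maximum cardinality. Shrinking $O$ can only lower the cost of the earlier members, so SUB holds.

(ii) Suppose the graph has no induced path or cycle on four vertices. We construct a selection as in (i) by induction on $|N|$, the case of one vertex being trivial. If the graph is disconnected, take the union of the selections for its components.

A connected finite graph with no such induced subgraph has a vertex $z$ adjacent to all others \citep{Wolk62,Wolk65}. Let $\hC'$ be the selection for the graph without $z$. Put $\hC(\{z\})=\{z\}$, and $\hC(O)=\hC'(O-z)$ for every other $O$. The only independent set containing $z$ is $\{z\}$, so $\hC(O)$ always has maximum cardinality. SUB holds for $z$ because she is chosen only when alone, and for the other workers because it holds for $\hC'$.

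Conversely, suppose that vertices $1,2,3,4$ induce a path or a cycle in this order. Thus $12$, $23$ and $34$ are edges, while $13$ and $24$ are not. Suppose the test market has an ex post stable and strategy-proof random mechanism, and take $\lambda$ from Theorem~\ref{thm:random}. The unique largest independent subsets of $\{1,2,3\}$ and $\{2,3,4\}$ are $\{1,3\}$ and $\{2,4\}$. Hence
\[
\lambda_3(\{2,3\})\ge\lambda_3(\{1,2,3\})=1,\qquad
\lambda_2(\{2,3\})\ge\lambda_2(\{2,3,4\})=1.
\]
So $2$ and $3$ are hired together from the pool $\{2,3\}$, although they are adjacent. This is a contradiction. \qed

\end{document}
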